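\documentclass[a4paper,aps,prl,twocolumn,10pt]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Conditional Decoupling from Independent Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlations can be measured by the noise it takes to remove them. Berta, Brand\~ao, Majenz, and Wilde [Physical Review Letters \textbf{121}, 040504 (2018)] proved that, for many copies of a finite-dimensional state on $ABE$ and with a free ancilla, the deconstruction cost and the conditional erasure cost both equal the conditional quantum mutual information $I(A;B|E)$. Their protocol rests on the coding theorem for quantum state redistribution. Here, we give a short direct proof of their theorem. We first erase the correlations with non-unitary matrices whose entries are independent phases, and then use access to $E$ to replace each matrix by a unitary. One variance calculation justifies both steps: it is applied first to the matrices and then to their rows. The proof uses no coding theorem, no decoupling theorem, and no integration over the unitary group.
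\end{abstract}

\maketitle


\paragraph{Introduction.} Since the work of Landauer~\cite{L61}, the cost of erasure has served as a physical measure of information. Groisman, Popescu, and Winter~\cite{GPW05} applied this idea to the correlations between two parties. Suppose that Alice and Bob share many copies of $\rho_{AB}$, and that Alice applies one of $M$ unitaries at random. The least number $\log M$ of random bits that leaves her approximately independent of Bob is, per copy, the mutual information
\begin{align*}
I(A;B)_\rho:=H(A)_\rho-H(A|B)_\rho\,.
\end{align*}
Here $H(A)_\rho:=-\Tr[\rho_A\log\rho_A]$ and $H(A|B)_\rho:=H(AB)_\rho-H(B)_\rho$.

Berta, Brand\~ao, Majenz, and Wilde~\cite{BBMW,BBMWfull} solved the harder problem in which Alice also holds a system $E$ whose joint state with $B$ has to survive. They obtained an optimal protocol from {\it quantum state redistribution (QSR)}~\cite{DY08,YBW08}, so that most of the work in their proof is done by the coding theorem for that task. In this letter we prove their theorem directly.

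All systems are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms are binary. We omit identity operators, write $\varphi=|\varphi\rangle\langle\varphi|$ for any vector $|\varphi\rangle$, and denote by $\pi_Z$ the maximally mixed state on a space $Z$. The fidelity $F(\xi,\chi):=\|\sqrt{\xi}\sqrt{\chi}\|_1^2$ of two states obeys~\cite{FvdG99}
\begin{align}\label{eq:fvdg}
1-F(\xi,\chi)\leq\|\xi-\chi\|_1\leq2\sqrt{1-F(\xi,\chi)}\,.
\end{align}


\paragraph{Conditional correlations.} The {\it conditional quantum mutual information (CQMI)} of $\rho_{ABE}$ can be written as a difference of conditional entropies in two ways:
\begin{align}
I(A;B|E)_\rho&=H(B|E)_\rho-H(B|AE)_\rho\label{eq:cqmiB}\\
&=H(A|E)_\rho-H(A|BE)_\rho\,.\label{eq:cqmiA}
\end{align}
It is non-negative by strong sub-additivity~\cite{LR73}. The converse will use the first expression and the protocol the second.


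\paragraph{Deconstruction and conditional erasure.} We recall the two tasks of Ref.~\cite{BBMW}. A protocol on $n$ copies of $\rho_{ABE}$ consists of an ancilla state $\theta_{A'}$ and unitaries $U_1,\dots,U_M$ on $A^nA'E^n$. Its output is
\begin{align}\label{eq:omega}
\omega:=\frac1M\sum_{i=1}^MU_i\big(\rho_{ABE}^{\otimes n}\otimes\theta_{A'}\big)U_i^\dagger\,.
\end{align}
For an error $\varepsilon>0$, both tasks require {\it negligible disturbance},
\begin{align}\label{eq:dist}
F\big(\omega_{B^nE^n},\rho_{BE}^{\otimes n}\big)\geq1-\varepsilon\,.
\end{align}
{\it Deconstruction} further requires a recovery channel $\mathcal R$ from $E^n$ to $A^nA'E^n$ with
\begin{align}\label{eq:rec}
F\big(\omega,\mathcal R(\omega_{B^nE^n})\big)\geq1-\varepsilon\,.
\end{align}
{\it Conditional erasure} instead requires a subspace $Z$ of $A^nA'$ with
\begin{align}\label{eq:era}
F\big(\omega,\pi_Z\otimes\omega_{B^nE^n}\big)\geq1-\varepsilon\,.
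\end{align}
A rate $r$ is achievable if, for every $\varepsilon>0$ and all large $n$, the task has a protocol with $M\leq2^{nr}$. The infima of the achievable rates are the {\it deconstruction cost} $\mathcal D(A;B|E)_\rho$ and the {\it conditional erasure cost} $\mathcal C(A;B|E)_\rho$. Appending $\pi_Z$ is one possible recovery channel, so
\begin{align}\label{eq:order}
\mathcal D(A;B|E)_\rho\leq\mathcal C(A;B|E)_\rho\,.
\end{align}


\paragraph{Main result.} Our contribution is a simpler proof of the following statement.

\begin{theorem}[Berta {\it et al.}~\cite{BBMW}]\label{thm:main}
Every finite-dimensional state $\rho_{ABE}$ satisfies
\begin{align*}
\mathcal D(A;B|E)_\rho=I(A;B|E)_\rho=\mathcal C(A;B|E)_\rho\,.
\end{align*}
\end{theorem}

The idea is to impose unitarity last. Ignore the ancilla for the moment, and let $G$ be a suitably scaled matrix of independent phases that maps $A^n$ into a subspace $Z$ of dimension $d$. On average, $G$ turns $\rho_{ABE}^{\otimes n}$ into exactly the desired state $\pi_Z\otimes\rho_{BE}^{\otimes n}$. A variance bound shows that about $d\,2^{-nH(A|BE)}$ samples of $G$ reproduce this average.

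Now $G$ is itself a list of $d$ independent rows. The same bound therefore shows that, once $d$ exceeds about $2^{nH(A|E)}$, a single $G$ hardly changes the marginal on the systems that purify $A^nE^n$. By Uhlmann's theorem, it then acts on the state almost like a unitary on $A^nE^n$. Together, the two thresholds give the rate~\eqref{eq:cqmiA}.


\paragraph{Previous work.} The QSR theorem is due to Devetak and Yard~\cite{DY08}. Its proof was simplified by Oppenheim~\cite{Opp08} and by Ye, Bai, and Wang~\cite{YBW08}, and one-shot versions follow from decoupling~\cite{BCT16} or from convex splitting and position-based decoding~\cite{AJW17}. The simplest earlier route to Theorem~\ref{thm:main} that we know goes through Ref.~\cite{YBW08}. One compresses $A^n$ to its typical subspace and factors that subspace into three registers. The decoupling theorem for Haar random unitaries~\cite{ADHW09} provides a unitary that satisfies two decoupling conditions at once. Uhlmann's theorem turns these into two isometries, and the inverse of one of them is the QSR encoder. Finally, Ref.~\cite{BBMW} twirls the message register with Heisenberg--Weyl operators.

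We keep from Refs.~\cite{Opp08,YBW08} the plan of combining two second-moment estimates with Uhlmann's theorem. Allowing the random matrices to be non-unitary removes the Haar integral, the initial compression, the factorization into registers, the inversion, and the twirl.

Several ingredients have a history of their own. Passing from the Hilbert--Schmidt norm to the trace norm with typical projectors is standard in decoupling~\cite{ADHW09,HHWY08}. Independent Gaussians and phases have been used to build quantum codes~\cite{HSW08,HLW08}, random diagonal unitaries to decouple~\cite{NHMW17}, and sampled Kraus operators to approximate channels~\cite{LW17}. That $E$ lets one squeeze $A$ into $H(A|E)$ qubits per copy underlies the erasure theorem of del Rio {\it et al.}~\cite{RARDV11}. We claim no new idea in the converse. It condenses the arguments of Refs.~\cite{GPW05} and~\cite[App.~A]{BBMWfull}, treating recoverability as in Refs.~\cite{FR15,BSW15}.


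\paragraph{Converse.} We use three standard facts~\cite{W16}. First, a mixture of $M$ states that all have entropy $h$ has entropy between $h$ and $h+\log M$. Second, a channel acting on $T$ cannot decrease $H(S|T)$. Third, any two states on $ST$ obey the continuity bound~\cite{AF04,Win16}
\begin{align}\label{eq:afw}
\big|H(S|T)_\xi-H(S|T)_\chi\big|\leq\|\xi-\chi\|_1\log|S|+2\,.
\end{align}

\begin{prop}\label{prop:converse}
Every finite-dimensional state $\rho_{ABE}$ satisfies $\mathcal D(A;B|E)_\rho\geq I(A;B|E)_\rho$.
\end{prop}

\begin{proof}
Take a deconstruction protocol with error $\varepsilon$, and put $T:=A^nA'E^n$ and $\xi:=\mathcal R(\rho_{BE}^{\otimes n})$. By~\eqref{eq:fvdg}, \eqref{eq:dist}, and~\eqref{eq:rec}, both $\xi$ and $\omega$ are within $2\sqrt\varepsilon$ of $\mathcal R(\omega_{B^nE^n})$ in trace norm. The second and third facts give
\begin{align*}
nH(B|E)_\rho&\leq H(B^n|T)_\xi\\
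&\leq H(B^n|T)_\omega+4n\sqrt\varepsilon\log|B|+2\,.
\end{align*}
By the first fact, mixing $M$ unitaries on $T$ does not lower $H(T)$ and raises $H(B^nT)$ by at most $\log M$. Thus
\begin{align*}
H(B^n|T)_\omega\leq nH(B|AE)_\rho+\log M\,.
\end{align*}
With~\eqref{eq:cqmiB} we obtain
\begin{align*}
\tfrac1n\log M\geq I(A;B|E)_\rho-4\sqrt\varepsilon\log|B|-\tfrac2n\,.
\end{align*}
Now let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}


\paragraph{Achievability.} In view of~\eqref{eq:order}, it remains to construct a protocol for conditional erasure.

\begin{prop}\label{prop:direct}
Every finite-dimensional state $\rho_{ABE}$ satisfies $\mathcal C(A;B|E)_\rho\leq I(A;B|E)_\rho$.
\end{prop}

By a {\it phase matrix} into a $d$-dimensional space $Z$ we mean a random operator
\begin{align*}
G=\frac1{\sqrt d}\sum_{z,x}g_{zx}|z\rangle\langle x|\,,
\end{align*}
where $\{|x\rangle\}$ and $\{|z\rangle\}$ are fixed orthonormal bases of the input space and of $Z$, and the $g_{zx}$ are independent, uniformly distributed fourth roots of unity. We need just one property of these matrices.

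\begin{lemma}\label{lem:phases}
Fix a state $\rho_{XY}$ and $\delta>0$. Let $M$ and $d$ be positive integers, depending on $n$, with
\begin{align}\label{eq:threshold}
M\geq d\,2^{n(\delta-H(X|Y)_\rho)}\,.
\end{align}
If $G_1,\dots,G_M$ are independent phase matrices from $X^n$ into a $d$-dimensional space $Z$, then as $n\to\infty$,
\begin{align*}
\Ex\,\Big\|\frac1M\sum_{i=1}^MG_i\rho_{XY}^{\otimes n}G_i^\dagger-\pi_Z\otimes\rho_Y^{\otimes n}\Big\|_1\to0\,.
\end{align*}
\end{lemma}

\begin{proof}
For a Hermitian operator $\sigma$ on $X^nY^n$, set
\begin{align*}
\Delta(\sigma):=\frac1M\sum_{i=1}^M\big(G_i\sigma G_i^\dagger-\pi_Z\otimes\sigma_{Y^n}\big)\,.
\end{align*}
In terms of the operators $\sigma_{xx'}:=\langle x|\sigma|x'\rangle$ on $Y^n$, each of the $M$ independent summands has the form
\begin{align*}
\frac1d\sum_{(z,x)\neq(z',x')}g_{zx}\overline{g_{z'x'}}\;|z\rangle\langle z'|\otimes\sigma_{xx'}\,,
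\end{align*}
because the omitted terms add up to $\pi_Z\otimes\sigma_{Y^n}$. Since $\Ex g_{zx}=\Ex g_{zx}^2=0$, the coefficients $g_{zx}\overline{g_{z'x'}}$ in this sum are orthonormal random variables of mean zero. Hence $\Ex\Delta(\sigma)=0$ and
\begin{align}\label{eq:variance}
\Ex\|\Delta(\sigma)\|_2^2\leq\frac1{Md^2}\sum_{z,z',x,x'}\|\sigma_{xx'}\|_2^2=\frac{\|\sigma\|_2^2}{M}\,.
\end{align}
We also have
\begin{align}\label{eq:crude}
\Ex\|\Delta(\sigma)\|_1\leq2\|\sigma\|_1\,.
\end{align}
Indeed, if $\sigma\geq0$, then $\Delta(\sigma)$ is a difference of two positive operators, each of expected trace $\Tr\sigma$. The general case follows by splitting $\sigma$ into its positive and negative parts.

Now put $\tau:=\rho_{XY}^{\otimes n}$. Let $P$ be the spectral projector of $\tau$ for the eigenvalues at most $2^{-n(H(XY)_\rho-\delta/3)}$, and $Q$ that of $\rho_Y^{\otimes n}$ for the eigenvalues at least $2^{-n(H(Y)_\rho+\delta/3)}$. By the law of large numbers, $\Tr P\tau\to1$ and $\Tr Q\tau\to1$. Choose $\sigma:=QP\tau PQ$. The gentle measurement bound $\|\tau-Q\tau Q\|_1\leq2\sqrt{1-\Tr Q\tau}$~\cite{W16} gives
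\begin{align*}
\|\tau-\sigma\|_1\leq2\sqrt{1-\Tr Q\tau}+(1-\Tr P\tau)\to0\,.
\end{align*}
Moreover, $\|\sigma\|_2^2\leq\|\sigma\|_\infty\leq2^{-n(H(XY)_\rho-\delta/3)}$. As the $G_i$ do not act on $Y^n$, the operator $\Delta(\sigma)$ is supported on $Z\otimes\operatorname{ran}Q$, which has dimension $d\Tr Q\leq d\,2^{n(H(Y)_\rho+\delta/3)}$. The Cauchy--Schwarz inequality, \eqref{eq:variance}, and~\eqref{eq:threshold} thus yield
\begin{align*}
\Ex\|\Delta(\sigma)\|_1\leq\sqrt{\frac{d\,(\Tr Q)\,\|\sigma\|_2^2}{M}}\leq2^{-n\delta/6}\,.
\end{align*}
Applying~\eqref{eq:crude} to $\tau-\sigma$, we conclude that $\Ex\|\Delta(\tau)\|_1\leq2^{-n\delta/6}+2\|\tau-\sigma\|_1\to0$.
\end{proof}

Phase matrices do not preserve norms, so we record the familiar consequence of Uhlmann's theorem in a form that allows one vector to be unnormalized.

\begin{lemma}\label{lem:uhlmann}
Let $|\psi\rangle$ be a unit vector and $|\varphi\rangle$ any vector in $ST$, and put $\eta:=\|\varphi_T-\psi_T\|_1$. Then some unitary $U$ on $S$ satisfies $\|U\psi U^\dagger-\varphi\|_1\leq2\sqrt\eta+\eta$.
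\end{lemma}

\begin{proof}
Uhlmann's theorem~\cite{Uhl76} provides a unitary $U$ on $S$ with $\langle\varphi|U|\psi\rangle=\|\sqrt{\varphi_T}\sqrt{\psi_T}\|_1$. Normalization plays no role here, as both sides scale with the length of $|\varphi\rangle$. This overlap is at least $\Tr[\sqrt{\varphi_T}\sqrt{\psi_T}]$, so $|v\rangle:=|\varphi\rangle-U|\psi\rangle$ obeys
\begin{align*}
\langle v|v\rangle\leq\big\|\sqrt{\varphi_T}-\sqrt{\psi_T}\big\|_2^2\leq\|\varphi_T-\psi_T\|_1=\eta\,.
\end{align*}
The second step is the Powers--St{\o}rmer inequality~\cite{PS70}, which holds for any two positive operators. Finally, $\varphi-U\psi U^\dagger=U|\psi\rangle\langle v|+|v\rangle\langle\psi|U^\dagger+|v\rangle\langle v|$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direct}.]
Adjoin to each copy of $A$ a maximally mixed system of dimension $|A|$ and a qubit in a pure state, and call the enlarged system $X$. The added systems form the ancilla, so that $X^n=A^nA'$. We keep the letter $\rho$ for the enlarged state and for a purification $\rho_{XBER}$ of it. Then $I(X;B|E)_\rho=I(A;B|E)_\rho$, and $|H(A|E)_\rho|\leq\log|A|$ implies
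\begin{align}\label{eq:room}
0\leq H(X|E)_\rho<\log|X|\,.
\end{align}
Fix $0<\delta<\log|X|-H(X|E)_\rho$ and set
\begin{align*}
d:=\big\lceil2^{n(H(X|E)_\rho+\delta)}\big\rceil\,,\quad
M:=\big\lceil d\,2^{n(\delta-H(X|BE)_\rho)}\big\rceil\,.
\end{align*}
Both numbers being rounded are at least one, so~\eqref{eq:cqmiA} gives $\frac1n\log M\to I(A;B|E)_\rho+2\delta$. Since $d\leq|X|^n$, we can fix a $d$-dimensional subspace $Z$ of $X^n$. Draw independent phase matrices $G_1,\dots,G_M$ from $X^n$ into $Z$, and define the following vectors in $X^nB^nE^nR^n$:
\begin{align*}
|\psi\rangle:=|\rho\rangle_{XBER}^{\otimes n}\,,\qquad|\varphi^i\rangle:=G_i|\psi\rangle\,.
\end{align*}

{\it The matrices erase the correlations.} Lemma~\ref{lem:phases} with $Y=BE$ states that
\begin{align}\label{eq:alpha}
\alpha_n:=\Ex\,\Big\|\frac1M\sum_{i=1}^M\varphi^i_{X^nB^nE^n}-\pi_Z\otimes\rho_{BE}^{\otimes n}\Big\|_1\to0\,.
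\end{align}

{\it Each matrix acts almost like a unitary.} For fixed $i$, the rescaled rows $K_z:=\sqrt d\,\langle z|G_i$ are $d$ independent phase matrices into a one-dimensional space, and
\begin{align*}
\varphi^i_{B^nR^n}=\frac1d\sum_{z=1}^dK_z\,\rho_{XBR}^{\otimes n}\,K_z^\dagger\,.
\end{align*}
As $\rho_{XBER}$ is pure, $H(X|BR)_\rho=-H(X|E)_\rho$. Lemma~\ref{lem:phases} therefore applies again, with $Y=BR$ and with $(d,1)$ in place of $(M,d)$. It gives
\begin{align}\label{eq:beta}
\beta_n:=\Ex\,\big\|\varphi^i_{B^nR^n}-\psi_{B^nR^n}\big\|_1\to0\,,
\end{align}
where $\beta_n$ does not depend on $i$. For each of the finitely many values of $G_i$, let $U_i$ be the unitary on $S=X^nE^n$ that Lemma~\ref{lem:uhlmann} provides for $|\psi\rangle$ and $|\varphi^i\rangle$, with $T=B^nR^n$. By concavity of the square root,
\begin{align}\label{eq:replace}
\Ex\,\big\|U_i\psi U_i^\dagger-\varphi^i\big\|_1\leq2\sqrt{\beta_n}+\beta_n\,.
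\end{align}

{\it The protocol.} Use these $U_i$ in~\eqref{eq:omega}. Tracing out $R^n$ in~\eqref{eq:replace}, averaging over $i$, and using~\eqref{eq:alpha}, we get
\begin{align*}
\Ex\,\big\|\omega-\pi_Z\otimes\rho_{BE}^{\otimes n}\big\|_1\leq\gamma_n:=\alpha_n+2\sqrt{\beta_n}+\beta_n\to0\,.
\end{align*}
Fix a choice of the phases for which this distance is at most $\gamma_n$. Then $\|\omega_{B^nE^n}-\rho_{BE}^{\otimes n}\|_1\leq\gamma_n$, and hence $\|\omega-\pi_Z\otimes\omega_{B^nE^n}\|_1\leq2\gamma_n$. By~\eqref{eq:fvdg}, conditions~\eqref{eq:dist} and~\eqref{eq:era} hold as soon as $2\gamma_n\leq\varepsilon$. Every rate above $I(A;B|E)_\rho+2\delta$ is thus achievable, and $\delta$ can be taken arbitrarily small.
\end{proof}


\paragraph{Discussion.} Theorem~\ref{thm:main} follows from~\eqref{eq:order} and Propositions~\ref{prop:converse} and~\ref{prop:direct}. The proof shows what each of Alice's resources is for. The erasing is done by the $G_i$, which never touch $E^n$ and preserve the trace on average. This is why negligible disturbance needs no separate argument. Alice acts on $E^n$ only to imitate the $G_i$ by unitaries.

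The ancilla serves only to ensure~\eqref{eq:room}, so that $X^n$ has a subspace of the required dimension. If already $0\leq H(A|E)_\rho<\log|A|$, the proof works unchanged with $X=A$. For such states, both tasks can be performed at any rate above the CQMI without an ancilla. This partly answers the question, raised in Ref.~\cite{BBMW}, of whether the ancilla is necessary. The observation concerns mixtures of unitaries as in~\eqref{eq:omega}. The ancilla rate quoted in Ref.~\cite{BBMW} is inherited from QSR, in which Alice gives up a subsystem, and the conversion of a mixture into that form uses additional ancillas~\cite[Sec.~IV\,C]{BBMWfull}.


\paragraph{Conclusion.} Apart from textbook facts, the equality of the CQMI with the deconstruction and conditional erasure costs rests on the single estimate~\eqref{eq:variance}. Its two uses account for the two terms of $H(A|E)-H(A|BE)$. We have treated only the limit of many copies and vanishing error, and our unitaries, which come from Uhlmann's theorem, need not have small circuits. It would be interesting to know whether imposing unitarity last also simplifies the one-shot theory.


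\end{document}
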